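# Learning Nondeterministic Probabilistic Transducers from Unaligned Examples in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every probabilistic finite-state transducer becomes learnable in polynomial time once its initial and final weights are slightly perturbed at random. The learner receives independent pairs of strings from the perturbed machine. It sees no alignments and asks no queries. The transitions are arbitrary: they may be nondeterministic, ambiguous and cyclic, and they may insert and delete without bound. No rank, separation or mixing condition is assumed. The same result holds when the transition weights are perturbed as well. The hypothesis is close to the target in total variation, and it can be evaluated, sampled and used to translate.

**Keywords:** probabilistic transducers, unaligned data, smoothed analysis, PAC learning

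## 1. Introduction

A teacher who is asked about artificial strings may have no sensible answer (Lang and Baum, 1992). For this reason Akram, de la Higuera and Eckert (2012) let their learner ask only for the probabilities of prefixes that it has observed. They showed that this identifies probabilistic subsequential transducers in the limit. They suggested that frequencies could replace the queries, and they asked how richer classes of transductions could be learned. Together these points raise a basic question: can a general probabilistic transducer be learned efficiently from its own examples?

There are two obstacles. First, even deterministic probabilistic automata can encode noisy parity (Kearns et al., 1994; Mossel and Roch, 2005), so some assumption on the target is expected to be necessary. Second, an example does not show which output letters belong to which input letters. Once the alignments are summed out, the low-rank Hankel matrix on which automata learning relies is no longer observable.

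We answer the question in the smoothed model of Spielman and Teng (2004). An adversary chooses any transducer with $n$ states. Independent noise of size $\sigma$ is added to its initial and final weights. We show that the resulting distribution can be learned to accuracy $\varepsilon$, with probability $1-\delta$, in time polynomial in $n$, the alphabet sizes, the expected length, $1/\sigma$, $1/\varepsilon$ and $1/\delta$ (Theorems 10 and 11). This perturbation mixes randomly weighted fragments of runs into the data. When $\sigma$ is small, the learner therefore also recovers the adversary's original transduction.

Subsequential transducers can be identified from examples (Oncina et al., 1993) or from queries (Vilar, 1996). Query algorithms also exist for some nondeterministic classes (Melideo and Varricchio, 1998; Oncina, 2008; Beros and de la Higuera, 2014). For unaligned samples the usual method is expectation maximization (Ristad and Yianilos, 1998), which has no global guarantee. The spectral algorithm of Balle et al. (2011) uses aligned data. Bailly et al. (2013) treat unaligned data by rank minimization, which they relax to a convex problem.

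For a single tape, the guarantees of Hsu et al. (2012), Sharan et al. (2017) and Bhaskara et al. (2019) need well-conditioned transitions. The last of these is a smoothed analysis, and it also needs sparse transitions and high-dimensional observations. Cheng (2026) learns automata whose transitions are entirely random. Liu and Moitra (2025) learn arbitrary hidden Markov models with conditional queries. We know of no earlier polynomial-time guarantee for learning nondeterministic transducers with arbitrary transitions from unaligned samples.

Our algorithm keeps, for each pair of lengths, a small dictionary of functions that approximately spans the path weights between any two states. Products of shorter dictionaries give a much more accurate dictionary for longer pairs, by the matrix inversion identity of Schulz (1933). The difficulty is to make this dictionary small again without knowing any alignment. We do so in three steps.

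1. We restrict attention to concatenations of a few pairs from a small pool. This adapts error reduction for pseudorandom generators (Hoza and Zuckerman, 2020; Cohen et al., 2021; Pyne and Vadhan, 2021).
2. We sum out either tape with suitable signs. What remains has low rank, and the perturbation confines the unknown path weights to a small space. This uses a quantitative form of an observation of Flanders (1962).
3. We combine the information from the two tapes by a trace inequality. It is a robust analogue of a rank inequality of Briët et al. (2024).

## 2. Definitions and Notations

Write $[n]=\{1,\dots,n\}$. The input and output alphabets are $\Sigma$ and $\Omega$. A *pair* $w=(u,v)$ has one string on each tape, and its *size* is $|u|+|v|$. Pairs are concatenated tape by tape. Functions on pairs, with scalar or matrix values, are multiplied by convolution:
$$(ff')(w)=\sum_{w=w'w''}f(w')f'(w'').$$
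The unit of this product is written $1$. For a scalar function we put $\|f\|=\sum_w|f(w)|$, so that $\|ff'\|\le\|f\|\,\|f'\|$.

The Euclidean norm of a vector, matrix or array is written $|\cdot|_2$, and $\mathbf e_j$ is a unit column vector. If $\rho\ge0$ and $\|\rho\|\le1$, a *draw* from $\rho$ returns $w$ with probability $\rho(w)$ and fails with the remaining probability.

### 2.1. Probabilistic Transducers

A *label* is a nonempty pair with at most one letter on each tape.

**Definition 2.1** *A **probabilistic transducer** with $n$ states consists of a row vector $\alpha$, a column vector $\beta$, and an $n\times n$ matrix $A_e$ for each label $e$. All entries are nonnegative, $\alpha\mathbf 1=1$, and $\sum_eA_e\mathbf 1+\beta=\mathbf 1$. We put*
$$G(w)=\sum_{e_1\cdots e_l=w}A_{e_1}\cdots A_{e_l},\qquad M(w)=\alpha G(w)\beta,\qquad \mu_j(w)=\alpha G(w)\mathbf e_j .$$

Thus $M(w)$ is the probability of $w$, summed over all runs and all alignments. Longer outputs can be spelled out with extra states. The class contains probabilistic subsequential transducers, stochastic edit models and pair hidden Markov models.

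**Example 1** *Consider a transducer that deletes a random prefix of a random input and copies the rest. Whether its pairs are written as $u\sharp v$ or by interleaving the letters, the Hankel rank grows exponentially with the length. These encodings therefore do not reduce the problem to learning a small automaton.*

### 2.2. Smoothed Transducers

**Definition 2.2** *Fix a transducer $(\bar\alpha,\bar A,\bar\beta)$ and $0<\sigma\le1$. All **noise variables** below are independent and uniform on $[0,\sigma]$.*

- ***Boundary smoothing.** Assume that a run from any state visits at most $L$ states in expectation, counting repetitions. Put $A=\bar A$, $\alpha=\bar\alpha+\xi$ and $\beta=(\bar\beta+\xi')/Z$. Here $\xi,\xi'$ are vectors of noise variables, and the scalar $Z$ makes $M=\alpha G\beta$ a probability distribution.*
- ***Full smoothing.** Fix any set of transitions that contains all those of nonzero weight. Add a noise variable to each of these, and to every initial and final weight. Then renormalize $\alpha$ and the weights leaving each state, the final weight included.*

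The noise is drawn once and is hidden from the learner. The learner knows the *parameters* $n,|\Sigma|,|\Omega|,1/\sigma,1/\varepsilon,1/\delta$, and also $L$ in the first model. It receives independent samples from $M$.

### 2.3. Shapes

Fix a length bound $T$, and add a wildcard letter $\diamond$ to both alphabets. Extend $A$, $G$, $M$ and $\mu_j$ by summing over all ways of filling the wildcards. Regard $A$ as a function on pairs that vanishes outside the labels. Then $G=(1-A)^{-1}$ under convolution.

**Definition 2.3** *A **shape** is a set $d=\Sigma^k\diamond^{k'}\times\,\Omega^l\diamond^{l'}$ with $k+k'\le T$ and $l+l'\le T$. It is **small** if both tapes have length at most one, and **large** otherwise.*

We write $f_d$ for $f$ restricted to $d$ and extended by zero. A sample from $M$ gives a draw from $M_d$: check its lengths and erase the appropriate letters.

Cutting the tapes at fixed positions gives a *factorization* $d=d_1\cdots d_l$ into shapes of positive size. Suppose $d$ has a letter other than $\diamond$. Then $d^-$ is obtained by erasing the last such output letter, or the last such input letter if the output has none. We define $w^-$ for $w\in d$ in the same way.

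## 3. The Inference Algorithm

Lemma 1 will provide integers $T$ and $\kappa$ that are polynomial in the parameters. Let $g$ be a sufficiently large odd absolute constant, and put
$$R=g^2,\qquad m=\kappa^g,\qquad x=m^R,\qquad P=\kappa^5m,$$
$$\varrho=\big(nRP(T+1)^3\big)^2,\qquad D_0=g^4\varrho^gP^{3g},\qquad D=2\cdot3^RD_0^2 .$$

For each shape $d$ of positive size, the algorithm builds an *envelope* $\rho_d\ge0$ with $\|\rho_d\|\le1$. It also builds a *dictionary* $U_d$ of at most $D$ functions $\tau$, each satisfying $|\tau|\le\rho_d$ pointwise. For a large shape it builds an estimate $\hat M_d$ as well.

**Definition 3.1** *A shape $d$ is **accurate** if every $(G_{ij})_d$ is within $x^{-1/40}$ of a linear combination of $U_d$ with coefficients of absolute value at most $\kappa^2$. For large $d$ we also require $\|\hat M_d-M_d\|\le x^{-24}$.*

For a small shape, $\rho_d$ is uniform and $U_d$ consists of the restrictions of $\rho_d$ to single pairs. A large shape $d$ is processed in five phases.

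**Phase 1: products.** List as $s=(s_1,\dots,s_N)$ all products $\tau_1\cdots\tau_l$, where $d=d_1\cdots d_l$, $2\le l\le3999$ and $\tau_h\in U_{d_h}$. Let $Q$ be the sum of $\rho_{d_1}\cdots\rho_{d_l}$ over all factorizations of $d$ with $2\le l\le R$. Put $\phi(w)=s(w)/Q(w)\in[-1,1]^N$, with $0/0=0$.

**Phase 2: regression.** Estimate
$$\Gamma=\sum_wQ(w)\phi(w)\phi(w)^\top,\qquad p=\sum_wM_d(w)\phi(w)$$
by empirical averages, to entrywise accuracy $x^{-50}$. The first uses draws from the envelopes and the second uses fresh examples. Put
$$\hat M_d=\hat c\cdot s,\qquad \hat c=(\hat\Gamma+x^{-50}I)^{-1}\hat p .$$
If $d$ has only wildcards, let $\rho_d$ be $\hat M_d$ clipped to $[0,1]$. Otherwise put
$$\rho_d(w)=\rho_{d^-}(w^-)\,\frac{\hat M_d(w)_+}{\sum_{w'\in d:\,w'^-=w^-}\hat M_d(w')_+}. \tag{1}$$
If the denominator vanishes, the fraction is replaced by the uniform distribution.

**Phase 3: splicing.** For each *slot* $h\in[R]$, independently build a list of $P$ pairs, each with two weights $a,b$. The list contains:

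- every pair of every small shape, the empty pair included, with $a=b=1$;
- $m$ independent draws $(u,v)$ from $\rho_{d'}$, for each large shape $d'$ of smaller size than $d$, with
$$a=\operatorname{rd}\frac1{\rho_{d'}(u,\cdot)},\qquad b=\operatorname{rd}\frac{\rho_{d'}(u,\cdot)}{\rho_{d'}(u,v)}.$$

Here $\rho_{d'}(u,\cdot)=\sum_v\rho_{d'}(u,v)$. The rounding is $\operatorname{rd}y=2^{\lfloor\log_2(\omega y)\rfloor}$, with $\omega$ independent and uniform on $[1,2]$. It changes a number by a factor of at most two. Failed draws and unused positions hold the empty pair with $a=b=0$. The $R$ lists form the *pool*.

For $I,J\in[P]^R$, let $u_I$ concatenate the inputs selected by $I$, and let $v_J$ concatenate the outputs selected by $J$. Let $a_I$ and $b_J$ be the products of the selected weights. The *table* of a function $f$ is the matrix
$$\mathbf H(f)[I,J]=a_I\,b_J\,f_d(u_I,v_J).$$

**Phase 4: the two tapes.** Fix a four-wise independent family of at most $(2P)^4$ vectors in $\{\pm1\}^P$ (Alon et al., 1986). A *test* is a tensor product of $R$ vectors from this family. Divide the slots into $g$ *groups* of $g$ consecutive slots.

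For each test $\psi$, regard $\mathbf H(\hat M_d)\psi$ as an array indexed by $[P]^R$. For each group $l$, arrange this array as a matrix whose rows are indexed by the slots of that group. Let $\Pi_l$ project onto the orthogonal complement of its $\varrho$ leading left singular vectors. As operators on arrays, the $\Pi_l$ act on different groups, so they commute. Put
$$\Theta_\psi=\sum_{S\subseteq[g],\ |S|\le3}\ \prod_{l\in S}\Pi_l\prod_{l\notin S}(I-\Pi_l).$$
This is an orthogonal projection of rank at most $D_0$. For each test $\chi$, define $\Theta'_\chi$ in the same way from $\mathbf H(\hat M_d)^\top\chi$.

Averaging over all tests, define two operators on tables:
$$\mathsf A(Y)=\mathbb E_\psi\,\Theta_\psi Y\psi\psi^\top,\qquad \mathsf B(Y)=\mathbb E_\chi\,\chi\chi^\top Y\Theta'_\chi .$$
Let $\mathcal W$ be the span of the eigenvectors of $\mathsf{BAB}$ with eigenvalue at least $1/2$.

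**Phase 5: the new dictionary.** Let $\mathsf S$ be the linear map $c\mapsto\mathbf H(c\cdot s)$. Put
$$\Lambda=(\mathsf S^\top\mathsf S+x^{-2}I)^{-1}\mathsf S^\top,\qquad \mathcal V=\{(\Lambda Y)\cdot s:\ Y\in\mathcal W\}.$$
Each $w$ with $\rho_d(w)>0$ defines a functional $\ell_w(f)=f(w)/\rho_d(w)$ on $\mathcal V$.

Make $\lceil x^{1/32}\rceil$ draws from $\rho_d$. Among the resulting functionals choose linearly independent $\ell_{w_1},\dots,\ell_{w_q}$ that express all the others with coefficients in $[-2,2]$. Such a *barycentric spanner* can be found in polynomial time (Awerbuch and Kleinberg, 2008).

Call $w$ *covered* if $\rho_d(w)>0$ and $\ell_w=\sum_kc_k(w)\ell_{w_k}$ with all $|c_k(w)|\le2$. Define $\tau_k(w)=\rho_d(w)c_k(w)/2$ for covered $w$, and $\tau_k(w)=0$ otherwise. Put $U_d=\{\tau_1,\dots,\tau_q\}$.

**Algorithm 1: SPLICE**

```
Input:  the parameters, and independent examples from M
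Output: a distribution on pairs

build the envelopes and dictionaries of the small shapes;
for each large shape d, by increasing size, and within
        a size by decreasing number of wildcards, do
    run Phases 1 to 5 on d;
end
add the envelopes of the large shapes without wildcards
    to the empirical frequencies of the small pairs;
return this sum, normalized;
```

## 4. Analysis of the Algorithm

We first collect what is needed from the smoothing.

**Lemma 1** *In either model one can choose $T$ and $\kappa$, polynomial in the parameters, with the following properties.*

1. *As functions of any one noise variable, the values of $M$ on a shape are rational with a common denominator, and all degrees are at most $\kappa$. The same holds for each $\mu_j$. Changing each noise variable by at most $t$ changes $M_d$ by at most $\kappa t$ in norm.*

*Moreover, with probability at least $1-\delta/2$:*

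2. *$G_{ij}\le\kappa M$ pointwise, and the pairs with a tape longer than $T$ have probability at most $\varepsilon/4$.*
3. *Each $\mu_j$ is a linear combination of $M$ and its partial derivatives in the noise variables. Each $G_{ij}$ is a linear combination of $\mu_j$ and its partial derivatives. The coefficients do not depend on the pair and have absolute value at most $\kappa$.*

**Proof** With probability at least $1-\delta/2$, all noise variables on initial and final weights are at least $\sigma\delta/(4n)$. All normalizers lie between $1$ and a polynomial. In particular $1\le Z\le(1+n)(1+L)$ under boundary smoothing. Hence all $\alpha_i$ and $\beta_j$ are at least some inverse polynomial $\eta$, and $G_{ij}\le M/\eta^2$.

*Boundary smoothing.* Both $ZM$ and $Z$ are affine in each noise variable, with polynomially bounded derivatives, and $\mu_j$ is affine too. This gives property 1. From any state, an unperturbed run survives $2L$ steps with probability at most $1/2$. Runs longer than $T$ therefore have total weight at most $(1+n)(1+L)2^{-\lfloor T/\lceil2L\rceil\rfloor}$. Property 3 follows from
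$$\mu_j=Z\frac{\partial M}{\partial\xi'_j}+\frac{\partial Z}{\partial\xi'_j}M,\qquad G_{ij}=\frac{\partial\mu_j}{\partial\xi_i}.$$

*Full smoothing.* A run that contributes to a shape makes at most $2T+2$ random choices. This bounds the degrees, and coupling the choices gives the Lipschitz bound. Each step stops with probability at least $\eta$, which bounds the tail.

Let $\theta$ be the initial vector or the vector of weights leaving a state, and let $Z_\theta$ be its normalizer. For the noise variable $\xi_c$ on entry $c$ we have $\partial\theta/\partial\xi_c=(\mathbf e_c-\theta)/Z_\theta$. Taking $\theta=\alpha$ gives
$$\mathbf e_i^\top G\beta=M+Z_\alpha\frac{\partial M}{\partial\xi_i},\qquad G_{ij}=\mu_j+Z_\alpha\frac{\partial\mu_j}{\partial\xi_i}. \tag{2}$$
Also, if a direction $y$ has sum zero and is supported on the perturbed entries of $\theta$, then the derivative of $M$ along $y$ is $Z_\theta\sum_cy_c\,\partial M/\partial\xi_c$.

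Put $z=(I-\sum_eA_e)^{-1}\mathbf e_j$, where the sum is over labels without wildcards. Its entries lie in $[0,1/\eta]$. With $V=\operatorname{diag}(z)$, consider the direction
$$\dot A_e=A_eV-VA_e,\qquad \dot\beta=\mathbf e_j-V\beta .$$
It changes only perturbed entries. Its sums over the states' outgoing weights form the vector $\sum_eA_ez-z+\mathbf e_j=0$. Along each run the derivative telescopes, so $\dot G=GV-VG$ and $\dot M=\mu_j-\alpha VG\beta$. Together with (2), this proves property 3. ■

We enlarge $\kappa$ so that it exceeds all the parameters, $T+1$, $g$, the number of noise variables and $(|\Sigma|+2)(|\Omega|+2)$. The small shapes are then accurate whenever property 2 holds.

Write $y\lesssim y'$ if $y\le\kappa^{Cg^2}y'$ for an absolute constant $C$ that does not depend on $g$. Then
$$D,\ N,\ \|Q\|,\ RP\ \lesssim1,\qquad P^R\lesssim x,\qquad \text{number of tests}\lesssim x^4 .$$
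Only finitely many constants $C$ occur below, and none depends on the shape. Since $\kappa^{Cg^2}=x^{C/g}$, we can fix $g$ so that every hidden factor is at most $x^{1/1000}$.

In Lemmas 3–9 we fix a large shape $d$. We assume properties 2 and 3, and that all shapes processed before $d$ are accurate. An assertion is *likely* if the probability that these assumptions hold and the assertion fails is $O(\kappa^{-7})$. This probability is over the noise, the examples and the algorithm's coins.

**Lemma 2** *Let $\tilde G_1,\dots,\tilde G_k$ be matrix-valued functions, and put $\Delta_l=G-\tilde G_l$. Then*
$$G=\sum_{q\ge1}\ \sum_{l_1<\dots<l_q}(-1)^{q-1}\tilde G_{l_1}(1-A)\tilde G_{l_2}\cdots(1-A)\tilde G_{l_q}\ +\ \Delta_1(1-A)\Delta_2\cdots(1-A)\Delta_k .$$

**Proof** Since $G(1-A)=(1-A)G=1$, the last term equals $G\prod_{l=1}^k\big(1-(1-A)\tilde G_l\big)$. Expand this product. ■

We call the double sum the *main part* and the last term the *remainder*.

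**Lemma 3** *For all $i,j$ there is a vector $c^{ij}$ with $|c^{ij}|_2\lesssim1$ and $\|(G_{ij})_d-c^{ij}\cdot s\|\lesssim x^{-50}$. It is likely that $\|\hat M_d-M_d\|\le x^{-24}$ and $\|\rho_d-M_d\|\le x^{-23}$.*

**Proof** Let $\tilde G$ be the identity matrix at the empty pair. On the other shapes of smaller size than $d$, let it be the approximation of Definition 3.1. Let it vanish elsewhere. Apply Lemma 2 with $k=2000$ copies of $\tilde G$.

Both $\tilde G$ and $A$ vanish on $d$, and the entries of $A$ lie in the spans of the small dictionaries. So each entry of the main part, restricted to $d$, is a combination of $s$ with coefficients $\lesssim1$.

Every $\Delta_l$ vanishes at the empty pair. In the remainder, each is therefore evaluated on a shape of smaller size than $d$. An entry of the remainder is thus a sum of $\kappa^{O(1)}$ terms, each of norm at most $(x^{-1/40})^{2000}=x^{-50}$.

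Put $c=\sum_{ij}\alpha_i\beta_jc^{ij}$, so that $|p-\Gamma c|_2\lesssim x^{-50}$. By Hoeffding's inequality, $x^{O(1)}$ draws make the accuracy required in Phase 2 likely. Then $y=\hat c-c$ satisfies
$$|(\hat\Gamma+x^{-50}I)y|_2\lesssim x^{-50}.$$
Since $\hat\Gamma$ is positive semidefinite, $|y|_2\lesssim1$ and $y^\top\hat\Gamma y\lesssim x^{-50}$. Hence $y^\top\Gamma y\lesssim x^{-50}$, and by Cauchy–Schwarz
$$\|y\cdot s\|\le\big(\|Q\|\,y^\top\Gamma y\big)^{1/2}\lesssim x^{-25}.$$
This proves the bound on $\hat M_d$.

In (1), the functions $\rho_d$ and $(\hat M_d)_+$ have the same conditional distribution given $w^-$. Their distance is therefore the distance between their marginals, and
$$\|\rho_d-M_d\|\le\|\rho_{d^-}-M_{d^-}\|+2x^{-24}.$$
After at most $2T$ such steps we reach a shape with only wildcards, where the error is at most $x^{-24}$. ■

The next lemma shows that a table preserves the information in the span of $s$, although the pool is much smaller than $N$.

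**Lemma 4**

1. *For any $f$ fixed before the pool is drawn, $\mathbb E\sum_{I,J}|\mathbf H(f)[I,J]|\lesssim x^2\|f_d\|$.*
2. *It is likely that, for all $y\in\mathbb R^N$,*
$$\sum_wM_d(w)\,(y\cdot\phi(w))^2\lesssim|\mathsf Sy|_2^2+x^{-1/4}|y|_2^2 .$$

**Proof** Fix a slot, positions $i,j$ in its list, and strings $u,v$. We claim that
$$\mathbb E\big[a_ib_j\,\mathbf 1(u_i=u,\ v_j=v)\big]\le4 .$$
If $i=j$ is a draw from $\rho=\rho_{d'}$, this follows from $a_ib_i\le4/\rho(u,v)$. If $i\ne j$, the two entries are independent given $\omega$. The input factor has expectation at most $2$. The output factor has expectation at most $2\sum_{u'}\rho(u',\cdot)\le2$. Deterministic entries contribute at most $1$. This proves the claim.

For fixed $I,J$, the lengths of all pieces with nonzero weight are fixed, so each $w\in d$ splits in at most one way. Multiplying over the slots and summing gives the bound $4^RP^{2R}\|f_d\|$. This proves part 1.

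For part 2, couple each draw from $\rho_{d'}$ with a draw from $M_{d'}$. They all agree except with probability $RPx^{-23}$, so we may analyze the latter draws.

For slot $h$, define $\hat G_h=G$ on the small shapes. On a large shape $d'$ of smaller size than $d$, put
$$\hat G_h=\frac1m\sum_z\frac{G(z)}{M(z)}\,\mathbf 1_z ,$$
where $z$ runs over the successful draws for $d'$ in that slot and $\mathbf 1_z$ is a point mass. Let $\hat G_h$ vanish elsewhere. On each such $d'$, an entry of $G-\hat G_h$ is an average of $m$ independent functions with mean zero and norm at most $2\kappa$.

Apply Lemma 2 with $k=(R+1)/2$ and $\tilde G_l=\hat G_{2l-1}$. Multiply by $\alpha$ and $\beta$, and restrict to $d$. In the main part, the labels supplied by $1-A$ can be taken from the even slots, and unused slots can supply the empty pair. The main part therefore has the form
$$\sum_I\pi_I\,\mathbf 1_{(u_I,v_I)},\qquad \sum_I|\pi_I|\lesssim1,$$
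where no $I$ with $\pi_I\neq0$ uses an entry of weight zero.

Now pair the remainder with a fixed function $F$ satisfying $|F|\le1$. Expand over states, labels and factorizations. This gives $\kappa^{O(R)}$ terms, each a bounded multiple of an average of $m^k$ random variables, one for each choice of a draw in every odd slot. These variables are bounded by $(2\kappa)^k$. Two different ones are orthogonal, because some independent draw with mean zero enters only one of them, and enters it linearly. So the pairing has root mean square $\lesssim m^{-k/2}\le x^{-1/4}$.

Apply this to all $N^2$ entries of $\phi\phi^\top$, and use Markov's inequality. It is likely that, for all $y$,
$$\sum_wM_d(w)(y\cdot\phi(w))^2\lesssim\sum_I|\pi_I|\,\big(y\cdot\phi(u_I,v_I)\big)^2+x^{-1/4}|y|_2^2 .$$
Finally, $Q(u_I,v_I)$ is at least the product of the envelopes at the nonempty pieces of $(u_I,v_I)$. Hence $1/Q(u_I,v_I)\lesssim a_Ib_I$, and $|y\cdot\phi(u_I,v_I)|\lesssim|(\mathsf Sy)[I,I]|$. ■

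**Lemma 5** *It is likely that, for every test $\psi$ and every group $l$, we have $|\Pi_l\mathbf H(M)\psi|_2\le x^{-21}$. The same holds with the tapes exchanged.*

**Proof** Put $X=\mathbf H(M)\psi$. For $v$ in the output part of $d$, put $\Psi(v)=\sum_{J:\,v_J=v}\psi_Jb_J$. Then
$$X[I]=a_I\sum_vM_d(u_I,v)\Psi(v).$$
Fix a cut $v=v'v''$. Classify $J$ by the slot containing the last letter of $v'$, the entry chosen in that slot, and the position of the letter in that entry. Within a class, the sum is a function of $v'$ times a function of $v''$. So the matrix $\Psi(v'v'')$ has rank at most $RP(T+1)$.

Now cut the slots into an initial and a final part, which gives $u_I=u'u''$. Split every run at the first moment when it has written all of $u'$. Classify by $|u'|$, by the number of output letters written at that moment, and by the state. Within a class, the total weight is a function of $(u',v')$ times a function of $(u'',v'')$. Therefore $X$ has rank at most $nRP(T+1)^3$ across this cut.

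The rank of a group against all other slots is at most the product of the ranks at its two ends, so it is at most $\varrho$. Let $\hat X=\mathbf H(\hat M_d)\psi$. Truncated singular value decomposition is optimal, so $|\Pi_l\hat X|_2\le|\hat X-X|_2$. Hence
$$|\Pi_lX|_2\le2|\hat X-X|_2\le2\sum_{I,J}|\mathbf H(\hat M_d-M_d)[I,J]| .$$
The right side does not depend on $\psi$. By Lemmas 3 and 4 it is likely to be $\lesssim x^{-22}$. The argument for the other tape is the same. ■

To pass from $M$ to the individual $G_{ij}$, we use a general fact about matrices that depend on a parameter.

**Lemma 6** *Let $Y(t)$ be a real matrix with $\nu$ rows and columns in total. Suppose its entries are rational functions with a common denominator, all degrees are at most $\kappa$, and there is no pole in an interval $\mathcal I$. For $\lambda>0$ let $\omega_\lambda(t)$ be the supremum of $|\Pi Y'(t)\Pi'|_2$ over all orthogonal projections with $|\Pi Y(t)|_2\le\lambda$ and $|Y(t)\Pi'|_2\le\lambda$. Then*
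$$\int_{\mathcal I}\omega_\lambda(t)\,dt\le4\nu^3\kappa\lambda .$$

**Proof** Put
$$K=\begin{pmatrix}\lambda I&Y\\-Y^\top&\lambda I\end{pmatrix},\qquad B=\lambda K^{-1}.$$
Since $K-\lambda I$ is skew-symmetric, $B$ has operator norm at most $1$. Each entry of $B$ is a rational function of degree at most $\nu\kappa$ with values in $[-1,1]$. Unless it is constant, it takes each value at most $\nu\kappa$ times. Its total variation is thus at most $2\nu\kappa$, and $\int_{\mathcal I}|B'|_2\le2\nu^3\kappa$.

From $K'=-\lambda^{-1}KB'K$ we obtain
$$\Pi Y'\Pi'=-\lambda^{-1}\begin{pmatrix}\lambda\Pi&\Pi Y\end{pmatrix}B'\begin{pmatrix}Y\Pi'\\ \lambda\Pi'\end{pmatrix}.$$
Both outer factors have operator norm at most $\sqrt2\lambda$. So $\omega_\lambda\le2\lambda|B'|_2$. ■

**Lemma 7** *It is likely that, for all $i,j$ and all tests $\psi,\chi$,*
$$|(I-\Theta_\psi)\mathbf H(G_{ij})\psi|_2\le x^{-3},\qquad |(I-\Theta'_\chi)\mathbf H(G_{ij})^\top\chi|_2\le x^{-3}.$$

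**Proof** The pool depends on the noise, so we first remove this dependence. Divide $[0,\sigma]$ into $x$ equal cells. Let $M^\circ$ be obtained by moving each noise variable to the midpoint of its cell. Build an *ideal pool* as in Phase 3, with $M^\circ_{d'}$ in place of $\rho_{d'}$, and call its table $\mathbf H^\circ$. Given the cells, the ideal pool is independent of the noise and of the earlier stages.

By Lemmas 1 and 3, $\|\rho_{d'}-M^\circ_{d'}\|\le\gamma^2$ for some $\gamma\lesssim x^{-1/2}$. Couple the draws of the two pools optimally, and use the same rounding variable $\omega$. Outside a set of $M^\circ_{d'}$-mass at most $2\gamma$, both
$$\rho_{d'}(u,v)/M^\circ_{d'}(u,v)\quad\text{and}\quad\rho_{d'}(u,\cdot)/M^\circ_{d'}(u,\cdot)$$
lie in $[1-\gamma,1+\gamma]$. In that case the rounded weights differ with probability $O(\gamma)$. There are $RP\lesssim1$ entries, so it is likely that $\mathbf H=\mathbf H^\circ$.

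Fix a test $\psi$, a cut between groups and a noise variable. Condition on the cells, the ideal pool and all other noise variables. The chosen variable is then uniform on an interval of length $\sigma/x$. Arrange $\mathbf H^\circ(M)\psi$ as a matrix across the cut, and apply Lemma 6 with $\lambda=x^{-21}$. Do the same for each $\mathbf H^\circ(\mu_j)\psi$ with $\lambda=x^{-12}$. Since $\nu\lesssim x$, in each case $\mathbb E\,\omega_\lambda\lesssim x^4\lambda$.

There are $\lesssim x^4$ choices of test, cut, variable, $j$ and tape. By Markov's inequality, except with probability $\kappa^{-7}$,
$$\omega_\lambda\lesssim x^8\lambda\quad\text{for all these choices}. \tag{3}$$
This estimate is not conditioned on the success of earlier stages. It also covers projections computed from the data, because $\omega_\lambda$ is a supremum.

Assume (3), the equality $\mathbf H=\mathbf H^\circ$, and the conclusion of Lemma 5. For groups $l_1<l_2$, use a cut between them, with $\Pi=\Pi_{l_1}$ and $\Pi'=\Pi_{l_2}$. Every partial derivative $\partial M$ then satisfies $|\Pi_{l_1}\Pi_{l_2}\mathbf H(\partial M)\psi|_2\lesssim x^{-13}$. Property 3 gives
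$$|\Pi_{l_1}\Pi_{l_2}\mathbf H(\mu_j)\psi|_2\le x^{-12}.$$
For groups $l_1<l_2<l_3<l_4$, use a cut between $l_2$ and $l_3$, with $\Pi=\Pi_{l_1}\Pi_{l_2}$ and $\Pi'=\Pi_{l_3}\Pi_{l_4}$. Applying (3) to $\mu_j$, and then property 3, gives
$$|\Pi_{l_1}\Pi_{l_2}\Pi_{l_3}\Pi_{l_4}\mathbf H(G_{ij})\psi|_2\lesssim x^{-4}.$$
The projections commute, so $I-\Theta_\psi\preceq\sum_{|S|=4}\prod_{l\in S}\Pi_l$. This proves the first bound. The second is symmetric. ■

Each test confines one combination of the columns, or of the rows, to a small space. These spaces vary with the test. The next lemma shows that together they confine the whole table.

**Lemma 8** *We have $\dim\mathcal W\le D$. Under the conclusion of Lemma 7, every $\mathbf H(G_{ij})$ is within Euclidean distance $6x^{-3}$ of $\mathcal W$.*

**Proof** A uniform test satisfies $\mathbb E\,\psi\psi^\top=I$ and $\mathbb E\langle\psi,y\rangle^4\le3^R|y|_2^4$. For one slot this follows from four-wise independence. It extends to $R$ slots by induction with Minkowski's inequality (see also Braverman et al., 2010). Hence an orthogonal projection $\Theta$ of rank at most $D_0$ satisfies $\mathbb E(\psi^\top\Theta\psi)^2\le3^RD_0^2$.

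We have $\mathsf A=\mathbb E_\psi\,\Theta_\psi\otimes\psi\psi^\top$ and $\mathsf B=\mathbb E_\chi\,\chi\chi^\top\otimes\Theta'_\chi$. So both operators lie between $0$ and $I$. For independent $\psi$ and $\chi$, Cauchy–Schwarz gives
$$\operatorname{tr}(\mathsf{BAB})\le\operatorname{tr}(\mathsf{AB})=\mathbb E\big[(\chi^\top\Theta_\psi\chi)(\psi^\top\Theta'_\chi\psi)\big]\le3^RD_0^2 .$$
This bounds the number of eigenvalues that are at least $1/2$.

For $Y=\mathbf H(G_{ij})$,
$$|Y-\mathsf AY|_2^2\le\langle Y,(I-\mathsf A)Y\rangle=\mathbb E_\psi|(I-\Theta_\psi)Y\psi|_2^2\le x^{-6}.$$
The same holds for $\mathsf B$, so $|Y-\mathsf{BAB}Y|_2\le3x^{-3}$. On $\mathcal W^\perp$, the eigenvalues of $I-\mathsf{BAB}$ exceed $1/2$. This gives the distance bound. ■

**Lemma 9** *It is likely that $d$ is accurate.*

**Proof** Lemma 3 deals with $\hat M_d$, and Lemma 8 gives $|U_d|\le D$. Fix $i,j$. Write $c=c^{ij}$, $F=(G_{ij})_d$ and $\rho=\rho_d$. All the estimates below can be made simultaneously for the $n^2$ choices of $i,j$.

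Let $Y$ be the projection of $\mathsf Sc$ onto $\mathcal W$. By Lemmas 3, 4 and 8, it is likely that $|\mathsf Sc-Y|_2\le x^{-1}$. Put
$$y=c-\Lambda Y=x^{-2}(\mathsf S^\top\mathsf S+x^{-2}I)^{-1}c+\Lambda(\mathsf Sc-Y).$$
The singular value decomposition of $\mathsf S$ shows that $|y|_2\le|c|_2+1\lesssim1$ and $|\mathsf Sy|_2\le(|c|_2+1)/x$. Using $\min(t,t')\le\sqrt{tt'}$, Cauchy–Schwarz twice, and Lemma 4, we get
$$\sum_w\min\big(|y\cdot s(w)|,M_d(w)\big)\le\|Q\|^{1/2}\Big(\sum_wM_d(w)(y\cdot\phi(w))^2\Big)^{1/4}\lesssim x^{-1/16}.$$
By Lemma 3, the function $f=(\Lambda Y)\cdot s\in\mathcal V$ therefore satisfies
$$\sum_w\min\big(|f(w)-F(w)|,\rho(w)\big)\lesssim x^{-1/16}. \tag{4}$$

Call $w$ *bad* if $|f(w)-F(w)|>\rho(w)$ or $M_d(w)>2\rho(w)$. The bad pairs have $\rho$-mass $\lesssim x^{-1/16}$. So it is likely that none of the $m'=\lceil x^{1/32}\rceil$ draws of Phase 5 is bad. Since $F\le\kappa M_d$, we then have $|\ell_{w_k}(f)|\le3\kappa$ for all $k$.

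All successful draws are covered, and the covered set is determined by at most $D$ of them. We take a union bound over these subsets, as in Littlestone and Warmuth (1986). The uncovered pairs have $\rho$-mass above $x^{-1/36}$ with probability at most
$$(m'+1)^D\,(1-x^{-1/36})^{m'-D}.$$
This is below $\kappa^{-7}$, because $D\le x^{1/1000}$ and $m'x^{-1/36}\ge x^{1/288}$.

Put $\tilde f=\sum_k2\ell_{w_k}(f)\,\tau_k$. Its coefficients are at most $6\kappa\le\kappa^2$ in absolute value, and it equals $f$ on the covered pairs. On covered pairs that are not bad, its total error is bounded by (4). The remaining pairs have $\rho$-mass $\lesssim x^{-1/36}$. On them, $|\tilde f|\le6\kappa D\rho$ and $F\le\kappa\rho+\kappa|M_d-\rho|$. Hence $\|\tilde f-F\|\lesssim x^{-1/36}$, which gives $\|\tilde f-F\|\le x^{-1/40}$. ■

**Theorem 10** *Let $M$ be obtained from an arbitrary probabilistic transducer by boundary smoothing or full smoothing. With probability at least $1-\delta$ over the noise, the examples and its own coins, SPLICE returns a distribution $M^*$ with $\|M^*-M\|\le\varepsilon$.*

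**Proof** Properties 2 and 3 fail with probability at most $\delta/2$. There are at most $\kappa^4$ shapes. By Lemma 9, the probability that these properties hold and some shape is the first inaccurate one is $O(\kappa^{-3})$. Except with a probability of the same order, $x^{O(1)}$ examples give all the frequencies of small pairs to within $1/x$. The total failure probability is at most $\delta$.

Otherwise every large shape has $\|\rho_d-M_d\|\le x^{-23}$, and the omitted pairs have mass at most $\varepsilon/4$. The sum formed at the end of Algorithm 1 is then within $\varepsilon/2$ of $M$. Normalizing at most doubles this distance. ■

## 5. Complexity Analysis

As is usual for spectral methods, we count arithmetic operations on real numbers and charge cubic time for a singular value decomposition.

**Theorem 11** *SPLICE asks no queries. Its running time and number of examples are polynomial in the parameters. In polynomial time one can evaluate $M^*$, sample from it, compute the probability of an input prefix, and sample an output conditional on a given input.*

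**Proof** We first show that the recursive definitions can be evaluated efficiently. The values of $s$, $Q$, $\hat M_d$, $\rho_d$ and $U_d$ at a pair require values at three kinds of pairs: its factors, its erasure $w^-$, and pairs that differ from it in the letter erased by $w^-$.

Starting from $w$, every pair reached in this way has a simple form. Each tape is a factor of the corresponding tape of $w$, followed by at most one arbitrary letter, followed by wildcards. Indeed, this family is closed under the three operations. It has $\kappa^{O(1)}$ members, so dynamic programming computes all the values in time $x^{O(1)}$.

Equation (1) samples $\rho_d$ letter by letter. It also shows that the marginals of $\rho_d$ on input prefixes, and on a whole input with an output prefix, are values of other envelopes. This supplies the draws and weights used in Section 3. Summing over the lengths gives the stated operations on $M^*$.

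Each phase uses $x^{O(1)}$ draws and $x^{O(1)}$ matrices of size $x^{O(1)}$. There are at most $\kappa^4$ shapes, and $x=\kappa^{g^3}$ with $g$ constant. ■

The degree of this polynomial is enormous. The theorem establishes polynomial-time learnability and does not provide a practical method.

## 6. Consequences

Boundary smoothing leaves the transitions alone and only adds fragments of runs to the data. A small proportion of fragments is enough to learn the original machine's distribution.

**Corollary 12** *Let $\bar M$ be the distribution of any probabilistic transducer satisfying the length bound $L$. Given examples from its boundary smoothing with $\sigma=\varepsilon/(6nL)$, SPLICE runs in polynomial time and achieves $\|M^*-\bar M\|\le2\varepsilon$ with probability at least $1-\delta$.*

**Proof** We have $M\ge\bar M/Z$ pointwise, and $Z\le(1+n\sigma)(1+L\sigma)\le1+\varepsilon/2$. So $\|M-\bar M\|\le2(1-1/Z)\le\varepsilon$. Apply Theorems 10 and 11. ■

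Counting cannot answer the prefix queries of Akram et al. (2012) in general, since a long observed prefix may have exponentially small probability. For smoothed targets, the learned hypothesis answers them with small relative error.

**Corollary 13** *Suppose $\|M^*-M\|\le\varepsilon$, and let $\gamma>0$. With probability at least $1-\varepsilon/\gamma$ over a fresh example $(u,v)$, the hypothesis gives the probability of every prefix of $u$ within a factor $1\pm\gamma$.*

**Proof** Consider the minimal input prefixes on which the relative error exceeds $\gamma$. They define disjoint events. On each of them, the two distributions differ by more than $\gamma$ times its $M$-probability. Their total $M$-probability is therefore at most $\varepsilon/\gamma$. ■

## 7. Conclusion

After an inverse-polynomial perturbation of the initial and final weights, all probabilistic finite-state transducers can be learned in polynomial time from unaligned positive examples. Neither determinism nor a teacher is needed.

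The result has three limits. The examples must come from the perturbed machine, and the perturbation gives every state a small chance of starting or ending a run. The hypothesis is an efficient program rather than a transducer. The exponent is very large. It remains open whether a perturbation that preserves all zero weights suffices, whether the learner can return a transducer, and how far the exponent can be reduced.
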